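# THE RATE OF SELF-CORRECTION OF QUASI-NEWTON METHODS IN THE RESTRICTED BROYDEN CLASS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many iterations a method in the restricted Broyden class may need to recover from a poor initial Hessian approximation. The objective is a uniformly convex function of $n\ge2$ variables with bounded Hessian, all Wolfe steplengths are allowed, and the eigenvalues of the initial matrix lie between $1/\Lambda$ and $\Lambda$. For each fixed parameter $\phi$ strictly between BFGS and DFP, we show that $O(\log^n(\Lambda/\varepsilon))$ iterations reduce the error in the objective by a factor $\varepsilon$. The exponent $n$ is attained once the condition number $\kappa$ exceeds a constant depending on $n$, $\phi$ and the line search. The exponent drops to 2 if $\phi<4\kappa/(\kappa+1)^2$, and this is sharp in $\Lambda$ when $\kappa>1$. It drops to 1 if the steplengths stay bounded. The implied constants depend on $n$, $\kappa$, $\phi$ and the line search.

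**Key words.** quasi-Newton methods, Broyden class, self-correction, worst-case complexity

**AMS(MOS) subject classifications.** 65K05, 90C53

## 1. Introduction.

The initial Hessian approximation given to a quasi-Newton method is often wrong by many orders of magnitude. On convex problems, all but one of the methods in the restricted Broyden class are known to overcome such an error eventually. This paper determines how long that can take.

To minimize $f$ on $\mathbf R^n$, these methods generate

$$x_{k+1}=x_k+\lambda_kd_k,\qquad d_k=-B_k^{-1}g_k, \tag{1.1}$$

where $g_k=\nabla f(x_k)$. With $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, the update of Broyden (1967) is

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{y_ky_k^T}{y_k^Ts_k}+\phi\,(s_k^TB_ks_k)v_kv_k^T,\qquad v_k=\frac{y_k}{y_k^Ts_k}-\frac{B_ks_k}{s_k^TB_ks_k}. \tag{1.2}$$

The restricted class is $\phi\in[0,1]$, with BFGS at $\phi=0$ and DFP at $\phi=1$. Writing $f_k=f(x_k)$, we allow any steplength that satisfies the Wolfe conditions

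$$f_{k+1}\le f_k+\alpha g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\beta g_k^Ts_k, \tag{1.3}$$

where $0<\alpha<\frac12$ and $\alpha<\beta<1$. We suppose that $f$ is twice continuously differentiable, and that its Hessian $G$ and the initial matrix satisfy

$$\kappa^{-1}I\preceq G(x)\preceq I\quad\text{for all }x,\qquad \Lambda^{-1}I\preceq B_1\preceq\Lambda I. \tag{1.4}$$

The upper bound on $G$ is a normalization, since $f$ and $B_1$ can be divided by a common constant. Let $f_*$ be the minimum of $f$. For $\Lambda\ge2$ and $0<\varepsilon\le\frac12$, define $N(\Lambda,\varepsilon)$ as the supremum of the integers $N$ for which some run satisfying (1.1)–(1.4) has

$$f_{N+1}-f_*>\varepsilon(f_1-f_*). \tag{1.5}$$

Powell (1976) proved that BFGS converges from any $B_1$, and Byrd, Nocedal and Yuan (1987) did so for every $\phi\in[0,1)$. The latter authors attribute convergence to a self-correcting term in the equation for the trace of $B_k$, which weakens as $\phi$ grows. They give no bound on the duration of the correction, and their linear rate depends on the modulus of continuity of $G$. In their experiment with an eigenvalue $10^4$, BFGS takes 15 iterations, the method with $\phi=0.8$ takes 66, and DFP takes 4041. Liu, Wang, Wen, Yuan and Zhang (2026) have since shown that DFP need not converge.

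Explicit global bounds for BFGS were obtained by Rodomanov (2024) and by Jin, Jiang and Mokhtari (2024). They also rest on the trace, and the better of them gives $N(\Lambda,\varepsilon)=O(n\Lambda+\kappa\log(1/\varepsilon))$. A logarithmic dependence on large eigenvalues appears, for BFGS with unit steps, in the study of planar quadratics by Powell (1986) and in the local analysis of Rodomanov and Nesterov (2021). We know of no published bound on $N(\Lambda,\varepsilon)$ for $0<\phi<1$.

We show that for these methods the answer is a power of a logarithm, and that the power is the number of variables. For fixed $n\ge2$, $\phi\in(0,1)$ and sufficiently large $\kappa$,

$$N(\Lambda,\varepsilon)\ \asymp\ \log^n(\Lambda/\varepsilon)$$

for all large $\Lambda$ and all $\varepsilon\le\frac12$. The upper bound holds for every $\kappa$. When $\kappa>1$ and $0<\phi<4\kappa/(\kappa+1)^2$, the law is instead $N(\Lambda,\frac12)\asymp\log^2\Lambda$ in every dimension $n\ge2$. The reason for the difference is that, on a sufficiently ill-conditioned problem, the last term of (1.2) can move a large eigenvalue intact to a new direction just when it is about to be removed.

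After some preliminary estimates in §2, we prove the general upper bound in §3. Section 4 gives the smaller exponents, including the exponent 1 for bounded steplengths and, for comparison, for BFGS. The lower bounds are constructed in §5.

## 2. Preliminaries.

The letter $c$ denotes constants, not always the same, that depend only on $n,\kappa,\phi,\alpha,\beta$. Norms are Euclidean. When discussing one iteration we omit the index $k$ and write $+$ for $k+1$. The following is in force in §§2–4.

ASSUMPTION 2.1. *The parameter $\phi$ lies in $[0,1)$, and we are given a run satisfying* (1.1)–(1.5) *with $N\ge1$. We set $L=\log(N\Lambda/\varepsilon)$.*

A bound $N\le cL^p$ implies $N\le c\log^p(\Lambda/\varepsilon)$, so it suffices to prove bounds of the first kind. Define

$$q=g^TB^{-1}g,\quad \delta=-g^Ts=\lambda q,\quad z=\frac g{\sqrt q},\quad e=\frac{\delta\,y}{\sqrt q\;y^Ts},\quad Q=I-\frac{ys^T}{y^Ts}.$$

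The matrix $\tilde B=B-zz^T$ is positive semidefinite, $\tilde Bs=0$, and $z+e=Qz$. The update becomes

$$B_+=\tilde B+\phi(z+e)(z+e)^T+\frac{yy^T}{y^Ts}. \tag{2.1}$$

We use the following standard consequences of (1.3) and (1.4); see §§2 and 3 of Byrd, Nocedal and Yuan (1987):

$$f-f_+\ge\alpha\delta,\qquad y^Ts\ge(1-\beta)\delta,\qquad \|y\|^2\le y^Ts\le\|s\|^2\le c\delta,$$

$$\tfrac12\|g\|^2\le f-f_*\le\tfrac\kappa2\|g\|^2,\qquad \det B_+\ge\frac{1-\beta}{\lambda}\det B.$$

In particular $\|e\|^2\le\lambda/(1-\beta)$. Since $e$ is parallel to $y$, Young's inequality in (2.1) gives

$$\tilde B\preceq B_+\preceq B-\frac{1-\phi}2\,zz^T+c(1+\lambda)\frac{yy^T}{\|y\|^2}. \tag{2.2}$$

LEMMA 2.1. *We have $\operatorname{Tr}B_k\le\exp(cL)$ for $k\le N+1$. There is a constant $c_0$ such that, if $N\ge L$, at least half of the indices $k\le N$ have $\lambda_k\ge1/c_0$.*

We call these indices *regular*.

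*Proof.* Let $b_k=(f_k-f_{k+1})/(f_k-f_*)$, so that $\sum_{k\le N}b_k\le\log(1/\varepsilon)$. Since $\lambda=\delta\|z\|^2/\|g\|^2\le cb\operatorname{Tr}B$, (2.2) gives $\operatorname{Tr}B_+\le(1+cb)\operatorname{Tr}B+c$. The first assertion follows.

Next we show that

$$\det(I+B_+^{-1})\le c\min\{1,\lambda\}\det(I+B^{-1}). \tag{2.3}$$

If $\lambda\le1$, then $\det(I+B_+)\le c\det(I+B)$ by (2.2), and we divide by the lower bound on $\det B_+$. If $\lambda>1$, comparison with the inverse BFGS update gives $B_+^{-1}\preceq Q^TB^{-1}Q+\kappa I$, and (2.3) follows from $\|Q\|\le c$.

Multiplying the inequalities (2.3) yields $\sum_{k\le N}\log\max\{1,1/\lambda_k\}\le c(N+L)$, which implies the second assertion. □

## 3. An upper bound for uniformly convex problems.

During a stretch of iterations in which a large eigenvalue is not reduced, the method hardly moves in the corresponding direction. It therefore works on a problem with one variable less. We will freeze such directions one at a time, shortening the stretch by a factor $cL$ each time. This requires a measure of progress for the reduced problem.

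Fix a proper subspace $U$ of $\mathbf R^n$. Let $\Pi$ be the projection along $U$ onto the $B$-orthogonal complement of $U$, and set

$$S=\Pi^TB\Pi,\qquad \sigma=\operatorname{Tr}S,\qquad \hat z=\Pi^Tz,\qquad w=\max_{0\ne u\in U}\frac{(z^Tu)^2}{u^TBu}.$$

Thus $S$ is a Schur complement: $h^TSh=\min_{u\in U}(h+u)^TB(h+u)$. From $zz^T\preceq B$ we get $\|\hat z\|^2\le\sigma$. Given $\Theta>0$ such that $u^TBu\ge\Theta\|u\|^2$ on $U$, define

$$\omega=w+\frac{\|\hat z\|^2}{\Theta}+\frac1{\sqrt\Theta},\qquad \rho=\frac{\lambda}{1+\|\hat z\|^2}.$$

If $U=\{0\}$ we take $w=\omega=0$ and $\Theta=\infty$. Our measure of progress is

$$F=\min_{u\in U}\,[\Delta(x,Bu)+u^TBu],\qquad \Delta(x,p)=\max_h\,[f(x)-f(x+h)+p^Th].$$

By (1.4),

$$\tfrac12\|g-p\|^2\le\Delta(x,p)\le\tfrac\kappa2\|g-p\|^2.$$

As a function of $p$, $\Delta$ is nonnegative and has a $\kappa$-Lipschitz gradient, so $\sqrt\Delta$ is Lipschitz with constant $\sqrt{\kappa/2}$. Also $\|g\|^2\le c(1+\operatorname{Tr}B)F$ and $F\le f-f_*$. Hence, by Lemma 2.1,

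$$\exp(-cL)(f_1-f_*)\le F_k\le f_1-f_*\qquad(k\le N+1). \tag{3.1}$$

LEMMA 3.1. *There is a constant $\eta\in(0,\frac12]$ such that $\omega\le\eta$ implies*

$$F_+\le F\exp(c\omega-\rho/c). \tag{3.2}$$

*Proof.* The vector $u_0=(I-\Pi)B^{-1}g$ lies in $U$, and satisfies $g-Bu_0=\sqrt q\,\hat z$ and $u_0^TBu_0=wq$. Therefore

$$F\le cq(\|\hat z\|^2+w). \tag{3.3}$$

If $U=\{0\}$, then $F=f-f_*$, and (3.2) follows from (3.3) and $F_+\le F-\alpha\delta$.

Otherwise, note that $\Theta\ge1$, so that $F\le cq\omega\Theta$. Let $u$ attain the minimum in $F$, and put $p=Bu$, $r=g-p$ and $\nu^2=u^TBu$. Then $\|r\|^2\le2F$ and $\nu^2\le F$. Since

$$\nu^2=g^Tu-r^Tu\le\nu\big(\sqrt{wq}+\|r\|/\sqrt\Theta\big),$$

we have $\nu^2\le c\omega q$.

We first move the point. We have $|p^Ts|=\lambda|g^Tu|\le c\omega\delta$, so for small $\eta$

$$0\le\Delta(x_+,p)=\Delta(x,p)-(f-f_+)-p^Ts\le\Delta(x,p)-\alpha\delta/2. \tag{3.4}$$

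Consequently $\delta\le cF$, and $\|e\|^2\le c\lambda\le c\omega\Theta$.

We now update the matrix. Both $z^Tu$ and $\zeta=(z+e)^Tu$ are bounded in modulus by $c\sqrt\omega\,\nu\le c\omega\sqrt q$. By (2.1),

$$B_+u=(1+\theta)p+\theta r+\phi\zeta e+y\,\frac{y^Tu}{y^Ts},\qquad \theta=\frac{\phi\zeta-z^Tu}{\sqrt q},$$

and $|\theta|\le c\omega\le\frac12$ for small $\eta$. The last three terms have norms at most $c\omega\sqrt F$, $c\omega\sqrt\delta$ and $\|u\|\le\omega\nu$, respectively. Moreover $u^TB_+u\le\nu^2+\zeta^2+\|u\|^2$. Hence $u'=u/(1+\theta)$ satisfies

$$\|B_+u'-p\|\le c\omega\sqrt F,\qquad u'^TB_+u'\le(1+c\omega)\nu^2.$$

Use $u'$ in the definition of $F_+$. The Lipschitz property of $\sqrt\Delta$ and (3.4) give $F_+\le(1+c\omega)F-\alpha\delta/2$. Finally, $\delta/F\ge\rho/c$ by (3.3). □

Call an interval $J\subset\{1,\dots,N\}$ of consecutive indices *$j$-frozen* if there are a subspace $U$ of dimension $j$ and a number $\Theta$ such that:

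- for all $k\in J$, we have $u^TB_ku\ge\Theta\|u\|^2$ on $U$, $\|\Pi_k\|\le c$ and $\omega_k\le\eta$;
- $\sum_J\omega_k\le c$;
- a fraction at least $1/c$ of the indices in $J$ are regular.

The constants in this definition will be enlarged as $j$ increases, which happens at most $n-1$ times.

Let $J$ be $j$-frozen and have length $T$. By (3.1) and (3.2),

$$\sum_J\rho_k\le cL. \tag{3.5}$$

The minimum property of $S_+$ gives $\sigma_+\le\operatorname{Tr}(\Pi^TB_+\Pi)$. Applying (2.2) and $\lambda\le\rho(1+\sigma)$, we obtain for every $K\ge1$

$$\log\frac{\sigma_++K}{\sigma+K}\le c\rho+\frac cK-\frac{1-\phi}2\,\frac{\|\hat z\|^2}{\sigma+K}. \tag{3.6}$$

Since $0\le\sigma_k\le\exp(cL)$, summation gives

$$\sum_J\frac{\|\hat z_k\|^2}{\sigma_k+K}\le c\Big(L+\frac TK\Big). \tag{3.7}$$

LEMMA 3.2. *An $(n-1)$-frozen interval has length $T\le cL$.*

*Proof.* Here $S=vv^T$ has rank one, and $SB^{-1}S=S$ gives $v^TB^{-1}v=1$. The vector $\hat z$ is a multiple of $v$, and $\hat z^TB^{-1}\hat z=1-w$. Thus $\|\hat z\|^2=(1-w)\sigma\ge\sigma/2$.

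Each index with $\|\hat z_k\|^2>K$ therefore contributes at least $\frac13$ to (3.7). Each regular index with $\|\hat z_k\|^2\le K$ contributes at least $1/(cK)$ to (3.5). Counting the regular indices gives $T\le c(KL+T/K)$, and we take $K$ to be a large constant. □

LEMMA 3.3. *Let $j\le n-2$. There is a constant $A$ such that a $j$-frozen interval of length $T\ge AL^2$ contains a $(j+1)$-frozen interval of length at least $T/(cL)$.*

*Proof.* We use twice the following observation. Suppose that an interval of length $T$, with a fraction $b$ of regular indices, is cut into at most $R$ pieces. Then some piece has length at least $bT/(2R)$ and a fraction at least $b/2$ of regular indices. Indeed, the pieces with a smaller fraction contain at most half of the regular indices.

Let $0<\eta'\le1$. By (3.5) and (3.7) with $K=T$, we can cut $J$ into at most $cL/\eta'$ pieces, each of which is a single index or satisfies

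$$\sum\Big(\rho_k+\frac{\|\hat z_k\|^2}{\sigma_k+T}\Big)\le\eta'. \tag{3.8}$$

Select a piece $J'$ by the observation, and let $T'\ge\eta'T/(cL)$ be its length. For large $A$ it is not a single index. Let $\bar S$ and $\bar\sigma$ be the values of $S$ and $\sigma$ at its first index.

By (3.6), $\sigma_k+T\le c(\bar\sigma+T)$ on $J'$, with $c$ independent of $\eta'$. We can therefore fix the constant $\eta'$ so that

$$X=\sum_{J'}\|\hat z_k\|^2\le\frac{\bar\sigma+T}{8n}.$$

By (3.8), the sum of $1/(1+\|\hat z_k\|^2)$ over the regular indices of $J'$ is at most $c$. The Cauchy–Schwarz inequality then gives $T'^2\le c(T'+X)\le c(\bar\sigma+T)$. On the other hand $T'^2\ge AT/c$. For large $A$ it follows that

$$\bar\sigma\ge T,\qquad T'^2\le c\bar\sigma,\qquad X\le\frac{\bar\sigma}{4n}. \tag{3.9}$$

We now find the new frozen direction. For $u\in U$ and any $h$,

$$(\Pi h+u)^T\tilde B(\Pi h+u)\ge h^TSh+u^TBu-2(\hat z^Th)^2-2w\,u^TBu.$$

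Since $w\le\frac12$ and $B_+\succeq\tilde B$, this shows that $S_+\succeq S-2\hat z\hat z^T$. Let $v$ be a unit eigenvector for the largest eigenvalue of $\bar S$. Throughout $J'$ we have $v^TS_kv\ge\bar\sigma/(2n)$ by (3.9), and $\|S_k\|\le c\bar\sigma$.

For $U'=U+\operatorname{span}\{v\}$, the projection and the weight are

$$\Pi'=\Pi\Big(I-\frac{vv^TS}{v^TSv}\Big),\qquad w'=w+\frac{(\hat z^Tv)^2}{v^TSv}.$$

Hence $\|\Pi'\|\le c$ and $\|\hat z'\|\le c\|\hat z\|$. The subspace $U'$ is the $B$-orthogonal sum of $U$ and the line through $\Pi v$, and $\|\Pi v\|\le c$. We may therefore take $\Theta'=\min\{\Theta,\bar\sigma\}/c$. Using (3.9),

$$\sum_{J'}\omega_k'\le c\Big(\sum_{J'}\omega_k+\frac X{\bar\sigma}+\frac{T'}{\sqrt{\bar\sigma}}\Big)\le c.$$

At most $c$ indices have $\omega_k'>\eta$. Cut $J'$ so that each of these is a piece by itself, and apply the observation again. For large $A$ the selected piece is not a single index, and it is $(j+1)$-frozen. □

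THEOREM 3.1. *For every $\phi\in[0,1)$ and $\kappa\ge1$, we have $N(\Lambda,\varepsilon)\le c\log^n(\Lambda/\varepsilon)$.*

*Proof.* Suppose that $N\ge A'L^n$ for a large constant $A'$. By Lemma 2.1, $\{1,\dots,N\}$ is 0-frozen. We can apply Lemma 3.3 for $j=0,\dots,n-2$, and obtain an $(n-1)$-frozen interval of length at least $A'L/c$. For large $A'$ this contradicts Lemma 3.2. □

## 4. Well-conditioned problems and bounded steplengths.

We now consider cases in which the eigenvalues cannot be regenerated, so that a single determinant accounts for all of them. The use of a logarithmic determinant is in the spirit of Rodomanov and Nesterov (2021). We combine it with the gap between $f$ and its envelope in the sense of Moreau (1965).

For $0<\tau\le1$ define

$$E(x,B)=\max_h\Big[f(x)-f(x+h)-\frac\tau{2\kappa}h^TBh\Big],\qquad D=\det(I+\tau B).$$

Constants in this section do not depend on $\tau$. By (1.4),

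$$\tfrac12g^T(I+\tau B)^{-1}g\le E(x,B)\le\tfrac\kappa2g^T(I+\tau B)^{-1}g. \tag{4.1}$$

Hence $E_k=E(x_k,B_k)$ satisfies the bounds (3.1), and so does $\tilde E_k=E(x_k,\tilde B_k)\ge E_k$. Put

$$a=\tau z^T(I+\tau\tilde B)^{-1}z,\qquad r=(f-f_+)/\tilde E,$$

and note that $D=(1+a)\det(I+\tau\tilde B)$.

LEMMA 4.1. *We have $\tilde E\le(1+a)E$, $\ E_+\le(1-r)\tilde E$, and $\tau\lambda/(ca)\le r\le1$.*

*Proof.* The function $\psi(h)=f(x)-f(x+h)+\|h\|^2/(2\kappa)$ is concave and vanishes at zero. The quantity $E$ is the maximum of $\psi(h)-h^T(I+\tau B)h/(2\kappa)$, and $I+\tau B\preceq(1+a)(I+\tau\tilde B)$. If $h$ is the maximizer for $\tilde E$, the trial vector $h/(1+a)$ therefore proves the first inequality.

Since $B_+\succeq\tilde B$ and $\tilde Bs=0$,

$$0\le E_+\le E(x_+,\tilde B)=\tilde E-(f-f_+).$$

Finally, (4.1) gives $\tilde E\le\kappa qa/(2\tau)$, while $f-f_+\ge\alpha\lambda q$. □

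THEOREM 4.1. (i) *If $0\le\phi<4\kappa/(\kappa+1)^2$, then $N(\Lambda,\varepsilon)\le c\log^2(\Lambda/\varepsilon)$.*

(ii) *If $\phi=0$, then $N(\Lambda,\varepsilon)\le c\log(\Lambda/\varepsilon)$. The same bound holds for every $\phi\in(0,1)$, with $c$ depending also on $\bar\lambda$, if only runs with all $\lambda_k\le\bar\lambda$ are considered.*

*Proof.* Let $W=L$ in case (i) and $W=1$ in case (ii). We claim that, for $\tau$ below a small constant,

$$\sum_{k\le N}\min\{a_k,1\}\le c(L+\tau N),\qquad \sum_{k\le N}r_k\le cW(L+\tau N). \tag{4.2}$$

We use throughout that $1\le D_k\le\exp(cL)$.

Consider case (i), and let $C=I+\tau\tilde B$. In the norm defined by $C^{-1}$, the projection $Q$ has squared norm at most

$$\frac{(s^TCs)(y^TC^{-1}y)}{(y^Ts)^2}\le\frac{\|s\|^2\|y\|^2}{(y^Ts)^2}\le\frac{(\kappa+1)^2}{4\kappa}.$$

Here we used $Cs=s$ and the Kantorovich inequality. With $\phi'=\phi(\kappa+1)^2/(4\kappa)<1$, (2.1) gives

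$$\frac{D_+}D\le(1+\tau)\frac{1+\phi'a}{1+a}. \tag{4.3}$$

This proves the first part of (4.2). The second follows from Lemma 4.1, because $\log(\tilde E/E)\le\min\{a,cL\}$.

If $\phi=0$, then (4.3) gives $\sum\log(1+a_k)\le c(L+\tau N)$. Both parts of (4.2) follow, since $\log(\tilde E/E)\le\log(1+a)$.

Suppose that $0<\phi<1$ and $\lambda\le\bar\lambda$. By (2.2), inequality (4.3) holds with $c\tau$ in place of $\tau$ and with $\phi'=(1+\phi)/2$. This gives the first part of (4.2). For the second we show that $E_+\le cE$.

By (2.1), $B_+\succeq\frac\phi2B-cI$, so $I+\tau B_+\succeq\frac\phi2(I+\tau B)$ for small $\tau$. The Cauchy–Schwarz inequality and (4.1) give

$$\delta^2\le2E\,s^T(I+\tau B)s\le cE\delta,$$

so that $\|y\|^2\le c\delta\le cE$. Thus $E_+\le cE$ by (4.1). Together with Lemma 4.1, this gives $\log(E_+/E)\le c\min\{a,1\}-r$, and the claim is proved.

Now take $\tau=1/(AW)$ with $A$ a large constant, and suppose that $N\ge L/\tau$. By (4.2), three quarters of the indices have $a_k\le c\tau$. At least $N/4$ of these are regular, and they have $r_k\ge1/c$ by Lemma 4.1. But (4.2) also gives $\sum r_k\le cN/A$, a contradiction for large $A$. Hence $N\le AWL$. □

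## 5. Sharpness of the bounds.

In this section $n\ge2$ and $0<\phi<1$. As is usual in constructing examples for quasi-Newton methods, we prescribe the iterates and gradients first and interpolate them afterwards. The matrix will carry $n-1$ large eigenvalues of very different sizes. They organize the run into $n$ nested loops, each of length proportional to $\log\Lambda$.

We represent the matrix and the gradient as

$$B=\sum_{i=1}^n\mu_i\ell_i\ell_i^T,\qquad g=-\sum_{i=1}^n\gamma_i\ell_i,$$

where $\mu_i>0$ and the vectors $\ell_i$ form a basis, called the *frame*. With $a_i=\gamma_i^2/\mu_i$, we have $q=\sum a_i$ and $\ell_i^Ts=\lambda\gamma_i/\mu_i$.

LEMMA 5.1. *Let $j\ge2$, $\gamma_1>0$, and $\gamma_i=0$ for $1<i<j$. Suppose that $w=\sum_{i>j}a_i/q\le\frac12$. Put*

$$\hat q=a_1+a_j,\quad \sigma=\frac{\gamma_j\mu_1}{\gamma_1\mu_j},\quad \Gamma=\gamma_1+\sigma\gamma_j,\quad \ell=\ell_j-\sigma\ell_1,\quad \vartheta=\frac1{1-w+\phi w}.$$

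*Given $\chi\in\mathbf R$ and $\theta\in[0,\beta]$, choose $\lambda$ and $y$ by*

$$\xi:=\ell_1^Ts=\frac{(1-\theta)\Gamma}{1-w},\qquad y=\xi(\ell_1+\chi\ell).$$

*Then $g_+^Ts=\theta g^Ts$. With $\pi=\gamma_j-\chi\Gamma$, the new matrix and gradient are represented by*

$$\ell_1^+=\ell_1+\chi\ell,\qquad \mu_1^+=1,\qquad \gamma_1^+=\frac{\theta\Gamma}{1-w},$$

$$\ell_j^+=\ell,\qquad \mu_j^+=\frac{\mu_ja_1+\vartheta\phi\pi^2}{\hat q},\qquad \gamma_j^+=\vartheta\pi.$$

*For $i\ne1,j$, nothing changes if $\gamma_i=0$. Otherwise $\mu_i$ and $\gamma_i$ are multiplied by $1+O(w)$. The vector $\ell_i$ changes by $O(w)$, provided that $\ell$ and the frame are bounded and that $\pi,\gamma_1,\dots,\gamma_{i-1}$ are $O(|\gamma_i|)$. The new quantities with index $i\ge2$ do not depend on $\theta$.*

*Proof.* We have $\ell^Ts=0$, $\delta=\xi\Gamma/(1-w)$ and $y^Ts=\xi^2=(1-\theta)\delta$. Setting $p=g+\Gamma\ell_1^+/(1-w)$, we obtain from (2.1)

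$$B_+=B-\frac{gg^T}q+\phi\frac{pp^T}q+\ell_1^+\ell_1^{+T},\qquad g_+=p-\gamma_1^+\ell_1^+.$$

We use the identity behind the updating of triangular factors (Gill, Golub, Murray and Saunders (1974)). If $u=\gamma b+u'$ and $t'=t+\gamma^2/\mu$, with $t,t'\neq0$, then

$$\mu bb^T+\frac{uu^T}t=\frac{\mu t'}t\,b'b'^T+\frac{u'u'^T}{t'},\qquad u=\gamma b'+\frac t{t'}u',\qquad b'=b+\frac{\gamma u'}{\mu t'}. \tag{5.1}$$

Let $q_i=a_1+\dots+a_i$. Apply (5.1) successively for $i=n,\dots,j$, starting from $u=-g$ and $t=-q$. The terms with index 1 cancel, and we obtain $\tilde B=\sum_{i\ge2}\tilde\mu_i\tilde\ell_i\tilde\ell_i^T$, where

$$\tilde\mu_i=\mu_i\frac{q_{i-1}}{q_i},\qquad \tilde\ell_i=\ell_i-\frac{\gamma_i}{\mu_iq_{i-1}}\sum_{r<i}\gamma_r\ell_r,\qquad \tilde\ell_j=\ell.$$

With $\tilde\gamma_i=\gamma_iq/q_i$, the same computation gives

$$-p=\sum_{i>j}\tilde\gamma_i\tilde\ell_i+\frac{\pi\ell}{1-w}.$$

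Apply (5.1) again for $i=n,\dots,j+1$, starting from $u=-p$ and $t=q/\phi$. Since $\tilde\gamma_i^2/\tilde\mu_i=q^2(1/q_{i-1}-1/q_i)$, the final value of $t$ is $q/[\phi\vartheta(1-w)]$. This yields the formulas for the index $j$.

For $i>j$, both passes change $t$ only by a factor $1+O(w)$, and $|\gamma_i|/(\mu_iq)\le w/|\gamma_i|$. The remaining assertions follow. □

Let $K=\phi^{-1/2}$. Fix a small number $\rho\le\min\{\phi,\beta^3,\frac14\}$, depending only on $n,\phi,\beta$, to be specified in Lemma 5.3. Let $h\to0$ and put $T=\lfloor\log h/\log\rho\rfloor$, so that $\rho^T\ge h$. We write $\approx$ for equality up to a factor $1+O(h)$ or, for frame vectors, up to an error $O(h)$.

The run starts with the coordinate vectors as frame, and with

$$\mu_1=1,\qquad \mu_i=h^{-10i}\ \ (i\ge2),\qquad \gamma_1=\frac1{h\mu_n},\qquad \gamma_n=1, \tag{5.2}$$

the other $\gamma_i$ being zero. It consists of four kinds of moves, whose effects are read off from Lemma 5.1. We suppose for now that $w=O(h)$ and that the proviso of that lemma holds. Quantities that are not mentioned are unchanged up to $\approx$.

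*Plain step.* Let $j$ be the first index $j\ge2$ with $\gamma_j\ne0$, and suppose that $a_j=O(h)a_1$. Take $\chi=0$. Then $\gamma_1^+\approx\theta\gamma_1$.

*Opening at level $j$.* Suppose that $\gamma_2=\dots=\gamma_j=0$. Take $\chi=-h$ and $\theta=0$. Then $\gamma_j^+\approx h\gamma_1$ and $\gamma_1^+=0$.

*Reset.* Suppose that $\gamma_i=0$ for $1<i<n$ and that $\gamma_1=\gamma_n/(h\mu_n)$. Take $j=n$, $\chi=0$ and $\theta=\beta$. Here $\sigma=h$ and $a_1=O(h)a_n$. Hence $\mu_n^+\approx\phi\mu_n$ and $\gamma_1^+\approx\beta h\gamma_n$.

*Exchange at level $j$.* Suppose that $\gamma_1=\dots=\gamma_{j-1}=0$ and $\gamma_j=\gamma>0$. Write $u=\ell_j$, $v=\ell_1$ and $\mu=\mu_j$. Let $\rho'$ be either $\rho$ or $0$, and put

$$K'=\frac{K(1-\beta)+\rho'}{\beta(1-\beta)}.$$

The exchange has three steps.

- **A.** Interchange the labels $1$ and $j$, and take $\chi=K$, $\theta=\beta$. Then $\xi_A\approx(1-\beta)\gamma$, and the new quantities are
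$$\ell_1=u+Kv,\quad \ell_j=v,\quad \gamma_1\approx\beta\gamma,\quad \gamma_j\approx-K\gamma,\quad \mu_j=1+\vartheta\phi K^2\mu\approx\mu.$$
- **B.** Now $\sigma=O(1/\mu)$. Take $\chi=-K-K'$, $\theta=\beta$. Then $\xi_B\approx\beta(1-\beta)\gamma$, and the new quantities are
$$\ell_1\approx u-K'v,\quad \gamma_1\approx\beta^2\gamma,\quad \gamma_j\approx(\rho'+K'\beta^2)\gamma.$$
- **C.** Again $\sigma=O(1/\mu)$. Choose $\chi=K'+O(h)$ so that $\pi=\rho'\gamma$ exactly, and take $\theta=\rho/\beta^2$. Then
$$\ell_1\approx u,\quad \gamma_1\approx\rho\gamma,\quad \gamma_j=\vartheta\rho'\gamma.$$

Thus an exchange interchanges $\ell_1$ and $\ell_j$ and reduces $\gamma_j$, but it leaves the large value $\mu_j$ intact.

We assemble the moves into routines. The routine $R_1$ consists of $T$ plain steps. For $2\le j\le n-1$, the routine $R_j$ is an opening at level $j$ followed by $T$ rounds. Each round is an exchange at level $j$ followed by $R_{j-1}$. We take $\rho'=0$ in the last round and $\rho'=\rho$ in the others. Thus $R_j$ begins and ends with $\gamma_2=\dots=\gamma_j=0$. The whole run consists of $T$ resets, each followed by $R_{n-1}$.

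Plain steps use $\theta=\beta$, with two exceptions. Before an exchange we take $\theta=0$. Before a reset we choose $\theta$ so that $\gamma_1^+=\gamma_n^+/(h\mu_n^+)$.

LEMMA 5.2. *For small $h$ the run is well defined and has between $T^n$ and $cT^n$ steps. Between moves, the frame is within $o(1)$ of a permutation of the coordinate vectors. Every step has the form $s=\xi(b+o(1))$, where $\xi>0$ and $b$ is a coordinate vector. If $R_j$ is entered with $\gamma_1=\gamma$, then its steps have total length at most $2\gamma$, and the step that follows it, if any, has length at least $\gamma/c$.*

*Proof.* The number of steps is clear. We verify the hypotheses of the moves by induction along the run. As long as they hold, the accumulated errors are $O(hT^n)=o(1)$. Hence the frame is as stated, $\gamma_n=1+o(1)$, $\mu_i=(1+o(1))h^{-10i}$ for $1<i<n$, and $\mu_n\ge h^{1-10n}/2$.

Let $R_j$ be entered with $\gamma_1=\gamma$. In $R_1$ we have $\gamma_1\ge h\gamma/2$ at the start of each step. For $j\ge2$, the exchanges at level $j$ begin with $\gamma_j=(1+o(1))h\rho^r\gamma$, where $0\le r<T$. Each call of $R_{j-1}$ is therefore entered with $\gamma_1\ge h^2\gamma/2$. Induction on $j$ shows that, at every step of $R_j$,

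$$q\ge\gamma^2h^{10j+4}/c, \tag{5.3}$$

and that $\pi$ and $\gamma_1,\dots,\gamma_j$ are $O(\gamma)$.

Suppose that $1<i<n$, that $\gamma_i\neq0$, and that an exchange at level $i$ is not in progress. Then we are inside a call of $R_{i-1}$ that was entered with $\gamma_1=(1+o(1))\gamma_i$. By (5.3), $a_i/q=O(h^6)$. Similarly, $R_{n-1}$ is entered with $\gamma_1=(1+o(1))\beta h$, so $a_n/q=O(h^3)$ inside it. This proves $w=O(h)$, the hypothesis of the plain steps, and the proviso of Lemma 5.1.

The plain step before a reset starts with $\gamma_1\ge h^{2n-2}/c$, and must produce $\gamma_1^+=O(h^{10n-2})$. The required $\theta$ therefore lies in $(0,\beta]$.

In every step, for $i\ge2$,

$$\frac{|\ell_i^Ts|}{\xi}=\Big(\frac{a_i\mu_1}{a_1\mu_i}\Big)^{1/2}=O(h).$$

This gives the stated form of $s$. In steps B and C the direction is the same as in step A, because $\ell_1$ differs from $u$ by a multiple of $\ell_j\approx v$, up to $O(h)$.

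The steps of $R_1$, or the opening of $R_j$, have total length at most $(1+o(1))\gamma$, and the rest of $R_j$ contributes $O(h\gamma)$. The step following $R_j$ is a reset, or step A of an exchange at a higher level. By the entry values just computed, its length is at least $\gamma/c$. □

LEMMA 5.3. *If $\rho$ is small enough, there is a constant $M$, depending only on $n,\phi,\beta$, with the following property. For small $h$, the run is generated by* (1.1)–(1.3) *on a $C^\infty$ function with $\frac18I\preceq G(x)\preceq MI$ for all $x$.*

*Proof.* Each step is close to a positive multiple of a coordinate vector. Summing components shows that the polygon between any two iterates $x_i$ and $x_k$ has length at most $2\sqrt n\,\|x_i-x_k\|$. Since $\|y_k\|\le c\|s_k\|$, it follows that

$$\|g_i-g_k\|\le c\|x_i-x_k\|. \tag{5.4}$$

Put $\bar g_k=g_k-K\xi_Av$ if $x_k$ is reached by step A of an exchange, and $\bar g_k=g_k$ otherwise. Since $K\xi_A-K'\xi_B=-\rho'\gamma+O(h\gamma)$, we have for all $k$

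$$\|\bar g_{k+1}-\bar g_k-s_k\|\le\Big(\frac\rho{\beta(1-\beta)}+o(1)\Big)\|s_k\|. \tag{5.5}$$

Define the function values by $f_1=0$ and $f_{k+1}-f_k=\frac12(\bar g_k+\bar g_{k+1})^Ts_k$. In an exchange, $v^Ts_A=0$ and $v^Ts_B=O(h)\xi_B$. Hence every step has $f-f_+=\frac12(1+\theta+O(h))\delta$. Since $\alpha<\frac12$ and $0\le\theta\le\beta$, conditions (1.3) hold.

Interpolate $\bar g_k-x_k$ linearly along the polygon and integrate. By (5.5), for small $\rho$ and $h$,

$$f_i-f_k-\bar g_k^T(x_i-x_k)\ge\tfrac38\|x_i-x_k\|^2.$$

We claim that, for all $i$ and $k$,

$$f_i-f_k-g_k^T(x_i-x_k)\ge\tfrac14\|x_i-x_k\|^2. \tag{5.6}$$

We need only consider an $x_k$ reached by step A of an exchange, say at level $j$ with initial value $\gamma$. Let $i\ne k$ and $d=\|x_i-x_k\|$. We must show that $K\xi_Av^T(x_i-x_k)\le d^2/8$. The two steps adjacent to $x_k$ have lengths comparable to $\gamma$, so $d\ge\gamma/c_1$, where $c_1$ depends only on $n$ and $\beta$. There are three cases.

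If $i<k$, then $v^T(x_i-x_k)\le o(1)d$, because every step has $v^Ts\ge-o(1)\|s\|$.

Suppose that $i>k$ and that $x_i$ is reached within the current call of $R_j$. Steps B and C contribute $O(h\gamma)$ to $v^T(x_i-x_k)$. By Lemma 5.2, the later steps of the call have total length at most $5\rho\gamma$. Hence $K\xi_Av^T(x_i-x_k)\le6K\rho c_1^2d^2$, which suffices for small $\rho$.

If $x_i$ comes later still, then $d\ge\gamma/(ch)$ by Lemma 5.2, and $K\xi_Av^T(x_i-x_k)=O(h)d^2$. This proves (5.6).

We now use the interpolation theorem of Taylor, Hendrickx and Glineur (2017). Finitely many triples $(x_k,g_k,f_k)$ are interpolated by a convex function with $M'$-Lipschitz gradient if and only if

$$f_i-f_k-g_k^T(x_i-x_k)\ge\frac{\|g_i-g_k\|^2}{2M'}\quad\text{for all }i,k.$$

By (5.4) and (5.6), this applies with a constant $M'$ to our data after subtraction of $\|x\|^2/8$. Adding that quadratic back gives an interpolant that is $\frac14$-strongly convex and has an $(M'+\frac14)$-Lipschitz gradient.

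Mollify this function. Then restore the finitely many values and gradients by adding affine functions multiplied by fixed cutoff functions with disjoint supports. The Hessian of the correction tends uniformly to zero with the radius of mollification, which completes the proof. □

THEOREM 5.1. *Let $n\ge2$ and $0<\phi<1$.*

(i) *There is a $\kappa_0$, depending only on $n,\phi,\beta$, such that for $\kappa\ge\kappa_0$, $\Lambda\ge c$ and $\varepsilon\le\frac12$,*
$$N(\Lambda,\varepsilon)\ge\frac1c\log^n(\Lambda/\varepsilon).$$

(ii) *For every $\kappa>1$ and $\Lambda\ge c$, we have $N(\Lambda,\frac12)\ge\frac1c\log^2\Lambda$.*

*Proof.* The run has total length $O(Th)$ and bounded gradients, so it decreases $f$ by $o(1)$. On the other hand $f_1-f_*\ge1/(2M)$. After division of $f$ and $B_1$ by $M$, conditions (1.4) hold with $\kappa=8M$ and $\Lambda=h^{-10n}$. Therefore

$$N(\Lambda,\tfrac12)\ge T^n\ge\frac1c\log^n\Lambda. \tag{5.7}$$

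To obtain the dependence on $\varepsilon$, we precede the run by a phase that builds the large eigenvalues. Start from the coordinate frame with $\mu_1=\gamma_1=1$, and with $\mu_i=\Lambda_0$, $\gamma_i=0$ for $i\ge2$, where $\Lambda_0$ is a large constant. For $j=2,\dots,n$ in turn, make an opening at level $j$. Then make exchanges at level $j$, with $K$ replaced by $2K$, until $\mu_j\ge h^{-10j}$.

These exchanges use $\rho'=\rho$ and $\theta=0$ in step C, except for the last one at each level. For $j<n$ the last exchange uses $\rho'=0$ and the usual $\theta$. For $j=n$ it uses $\rho'=\rho$ and the $\theta$ that prepares a reset.

In this phase $w=0$, and the error terms $O(h)$ in an exchange become $O(h+1/\mu_j)$. Each exchange multiplies $\mu_j$ by $4+O(1/\mu_j)$, so the errors in the frame sum to $O(1/\Lambda_0)+o(1)$. There are $O(T)$ moves. They end in the state (5.2), apart from this error in the frame, a permutation of the coordinates, bounded factors in the $\mu_i$, and a common factor at least $h^c$ in the $\gamma_i$. We then append the previous run.

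The proof of Lemma 5.3 needs only that its error terms be smaller than a fixed constant. For an exchange in the new phase, all steps after step C have total length at most $5\rho\gamma$, so only the first two cases of (5.6) occur. The proof therefore applies with $2K$ in place of $K$, if $\Lambda_0$ is large. The initial gradient has norm one, and the final gradient has norm at least $h^c$. Hence $N(\Lambda,\varepsilon)\ge c^{-1}\log^n(1/\varepsilon)$ for $\Lambda\ge c$ and small $\varepsilon$. With (5.7) and the monotonicity of $N$, this proves (i).

For (ii), take the run (5.2) with $n=2$. It contains no exchanges, so $\|y_k-s_k\|=o(1)\|s_k\|$. The left side of (5.6) is then $(\frac12+o(1))\|x_i-x_k\|^2$, and $\|g_i-g_k-(x_i-x_k)\|=o(1)\|x_i-x_k\|$. Given a small $t>0$, subtract $(1-t)\|x\|^2/2$ from the data and interpolate with $M'=2t$. After smoothing, the eigenvalues of the Hessian lie in $[1-2t,1+2t]$. Thus (5.7) holds in the plane for every $\kappa>1$.

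For $n>2$, add half the sum of the squares of the remaining variables, start these at zero, and extend $B_1$ by the identity. The iterates remain in the plane. □

## 6. Final remarks.

The trace equation suggests that self-correction weakens gradually as $\phi$ increases. In the worst case the change is abrupt. For $n\ge2$ and $\kappa>1$, any fixed $\phi\in(0,1)$ costs at least one more power of $\log\Lambda$ than BFGS. For large $\kappa$, it costs one more power for each variable beyond the first. The correction time nevertheless remains polylogarithmic for every $\phi<1$.

The functions of §5 depend on $\Lambda$ and $\varepsilon$. They do not conflict with the linear convergence that Byrd, Nocedal and Yuan (1987) prove for each fixed function. They show that its rate cannot be made uniform under (1.4) alone when $\kappa\ge\kappa_0$.

Our slow runs satisfy the strong Wolfe conditions, but by Theorem 4.1 they must contain very large steplengths. In the experiment quoted in §1, all but the first few steplengths were one, which corresponds to the exponent 1. We have not proved the lower bounds for a line search that always accepts an admissible unit step. Nor have we determined the exponent for $n\ge3$ when $\phi\ge4\kappa/(\kappa+1)^2$ and $\kappa<\kappa_0$.
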